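\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\est}{\hat{\bar\tau}^{k,k'}}
\newcommand{\atec}{\bar\tau^{k,k'}}

\title{\bf Panel Experiments With Interference And Dependent Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Central limit theorems for experiments with interference usually require most pairs of observations to be independent. This fails for designs as common as complete randomization, and it is costly even for Bernoulli designs. We prove a central limit theorem for the Horvitz--Thompson estimator in panel experiments that uses no dependency graph. It holds for every design that has a local Gibbs sampler with a spectral gap, a class that includes complete and stratified randomization, crossover designs, staggered rollouts and Markov switchbacks. Interference and carryover effects may have unlimited range. With $n$ units, $T$ periods and a network of maximal degree $\delta$, the theorem needs $\delta\sqrt{\log(e\delta)}=o(\sqrt{nT})$ under either Bernoulli or complete randomization. The theorem of Han, Bojinov and Basse needs $n=o(T)$ or, for the Bernoulli design only, $\delta=o((nT)^{1/8})$. We show that our general condition is optimal up to the square root of a logarithm, and exactly optimal when each outcome depends on boundedly many assignments.
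\end{abstract}

\section{Introduction}

Researchers who run panel experiments often constrain the randomization. They fix the number of treated units in each period, allocate units to treatment sequences in cohorts of given sizes, or discourage frequent switching. Such choices make the assignments dependent across units, across time, or both. The outcomes add a second layer of dependence, since they may respond to the treatments of other units (population interference) and to past treatments (carryover effects). Randomization-based confidence intervals need a central limit theorem that accommodates both layers.

For standard experiments, Aronow and Samii (2017) and Chin (2018) obtain such theorems by bounding the degree $d_n$ of a dependency graph. Han, Bojinov and Basse (2021) carry this approach to panels with $n$ units and $T$ periods. Their Theorem~3 assumes temporally independent assignments and no carryover effects, and shows that the Horvitz--Thompson estimator of the average temporal exposure contrast is asymptotically normal if
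\begin{equation}\label{eq:hbb}
\min\{d_n^2,n\}=o(\sqrt{nT}).
\end{equation}
With carryover effects, their Theorem~5 needs exposures that are $s$-dependent across units, with $s^5T^4=o(n^{1-\alpha})$ for some $\alpha>0$.

The probability literature gives more for dependency graphs. The recent Berry--Esseen bound of Janisch (2026) again leads to $d_n^2=o(\sqrt{nT})$ in this setting, but the criterion of Janson (1988) allows $d_n=O((nT)^{1/2-\epsilon})$. The cumulant bounds of F\'eray, M\'eliot and Nikeghbali (2016), combined with Corollary~1.3 of Dinh et al.\ (2021), allow $d_n\log(nT)=o(\sqrt{nT})$. Other results dispense with exact independence. Leung (2022) and Chen et al.\ (2026) use the theorem of Kojevnikov, Marmer and Song (2021), in which dependence decays with network distance. F\'eray (2018) treats sums of low-order terms in random permutations and Markov chains. Closest to our aim, He and Tchetgen Tchetgen (2026) use Stein's method to handle complete and stratified randomization in cross-sectional two-stage experiments with controlled neighborhood sizes. Denser networks can be handled for particular estimands under smooth outcome models and Bernoulli designs (Li and Wager, 2022).

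Two difficulties remain for general exposure mappings. First, under complete randomization essentially all exposures in a period are dependent. Then $d_n=n-1$, and \eqref{eq:hbb} requires many more periods than units. Under a crossover design the periods are dependent too. Second, even under a Bernoulli design, a network of degree $\delta$ can have $d_n$ of order $\delta^2$. The best dependency graph results therefore stop short of $\delta=(nT)^{1/4}$.

We remove both difficulties with one theorem (Theorem~\ref{thm:main}). The design only needs a spectral gap for a Gibbs sampler that changes a few randomization variables at a time. The interference only needs a bound on the total influence of any one randomization variable. The number of variables on which an outcome depends enters through the square root of its logarithm. This allows $\delta$ up to nearly $\sqrt{nT}$ under both Bernoulli and complete randomization, and it allows decaying carryover effects of unlimited length. We know of no earlier result that reaches this range for general exposure mappings under complete randomization.

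Section~\ref{sec:setup} sets out the framework. Section~\ref{sec:results} gives the central limit theorems, shows that their conditions are nearly necessary, and constructs confidence intervals. Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Setup}\label{sec:setup}

\subsection{Assignments}

Unit $i\in\{1,\dots,n\}$ receives treatment $W_{i,t}\in\{0,1\}$ in period $t\in\{1,\dots,T\}$. We call $v=(i,t)$ a \emph{cell}. The assignment matrix $W$ is a function of a random vector $Z=(Z_a)_{a\in\A}$ with finite index set $\A$ and finite support $\Omega$. We call the $Z_a$ \emph{draws}, and they need not be independent. For $B\subseteq\A$ we write $Z_B=(Z_a)_{a\in B}$ and $Z_{-B}=Z_{\A\setminus B}$.

For instance, in a Bernoulli design the draws are the $W_{i,t}$. To treat exactly $m_t$ units in period $t$, we let $(Z_{i,t})_{i\le n}$ be a uniform permutation of $1,\dots,n$ and set $W_{i,t}=\mathbf 1(Z_{i,t}\le m_t)$. A design has many such representations, and any of them may be used.

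\subsection{Potential outcomes and exposure mappings}

The potential outcomes $Y_v(w)$ are fixed numbers, and we observe $Y_v=Y_v(W)$. Each cell has an exposure $H_v=f_v(W)$. We fix two distinct exposure values $k,k'$ and assume that $\pi_v(k)=\P(H_v=k)$ and $\pi_v(k')$ are positive. The exposure mapping is \emph{properly specified} if $Y_v(w)$ depends on $w$ only through $f_v(w)$.

\subsection{Causal effects and estimation}

Our estimand is
\[
\atec=\frac1{nT}\sum_v\big\{\E[Y_v\mid H_v=k]-\E[Y_v\mid H_v=k']\big\}.
\]
Under proper specification, this is the average temporal exposure contrast (ATEC) of Han, Bojinov and Basse (2021). In general it is an expected exposure effect in the sense of Leung (2022) and S\"avje (2024). An unbiased estimator is the Horvitz--Thompson estimator
\[
\est=\frac1{nT}\sum_vX_v,\qquad
X_v=\left\{\frac{\mathbf 1(H_v=k)}{\pi_v(k)}-\frac{\mathbf 1(H_v=k')}{\pi_v(k')}\right\}Y_v .
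\]
We put $\sigma^2=\Var(\sum_vX_v)$ and assume $\sigma>0$. Our proofs are unchanged if $k,k'$ vary with $v$ or if the sum covers a single period, so they also apply to total effects and to contrasts at one time.

\section{Panel experiments with interference and dependent assignments}\label{sec:results}

\subsection{Assumptions}

We first measure the interference, viewing each $X_v$ as a function on $\Omega$.

\begin{definition}[Reach]\label{def:reach}
A function $\theta_v:\A\to[0,\infty)$ is an influence profile for cell $v$ if
\[
|X_v(z)-X_v(z')|\le\max\{\theta_v(a):z_a\ne z'_a\}\quad\text{for all distinct }z,z'\in\Omega .
\]
Given a profile for each cell, the reach $b$ and the width $r$ are
\[
b=\max_{a\in\A}\sum_v\theta_v(a),\qquad r=\max_v\,\#\{a:\theta_v(a)>0\}.
\]
\end{definition}

If $X_v$ is a function of $Z_{A_v}$ with values in an interval of length $w_v$, we may take $\theta_v=w_v\mathbf 1_{A_v}$. The reach is then a weighted count of the cells that one draw can affect. Sums of this kind over independent variables are known as read-$k$ sums (Gavinsky et al., 2015).

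Our only assumption on the design says that it can be rerandomized efficiently by small moves.

\begin{assumption}[Local rerandomization]\label{as:gap}
There are constants $\kappa\ge2$ and $\gamma\in(0,1]$ and a finite family of moves $e$, each with sets $\emptyset\ne B_e\subseteq\bar B_e\subseteq\A$ and a rate $c_e>0$, such that:
\begin{enumerate}
\item[(i)] $|\bar B_e|\le\kappa$, and for $z\in\Omega$ the law of $Z_{B_e}$ given $Z_{-B_e}=z_{-B_e}$ is determined by $z_{\bar B_e}$;
\item[(ii)] $\sum_{e:\,a\in\bar B_e}c_e\le1$ for every $a\in\A$;
\item[(iii)] $\gamma\Var f(Z)\le\sum_ec_e\,\E\Var(f(Z)\mid Z_{-B_e})$ for every $f:\Omega\to\mathbb R$.
\end{enumerate}
\end{assumption}

Move $e$ inspects the draws in $\bar B_e$ and resamples those in $B_e$. Each draw is inspected at rate at most one, and the resulting Gibbs sampler has spectral gap at least $\gamma$. A draw may share moves with arbitrarily many other draws, and the moves need not be related to the interference network. Park and Wager (2026) use spectral gaps of this type to bound variances.

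\begin{proposition}[Designs]\label{prop:designs}
Assumption~\ref{as:gap} holds in the following cases.
\begin{enumerate}
\item[(a)] The draws are independent. Here $\kappa=2$ and $\gamma=1$.
\item[(b)] The set $\A$ is partitioned into strata and, independently across strata, the draws in a stratum of size $m$ form a uniform permutation of $1,\dots,m$. Here $\kappa=2$ and $\gamma=1/2$.
\item[(c)] The vector $Z$ is a Markov random field with full support on a graph of maximal degree $D\ge1$, and $\alpha_0=\max_a\sum_{a'\ne a}\alpha_{aa'}<1$. In this condition $\alpha_{aa'}$ is the largest total variation distance between the conditional laws of $Z_a$ given two values of the remaining draws that differ only at $a'$. Here $\kappa=D+1$ and $\gamma=(1-\alpha_0)/(D+1)$.
\item[(d)] The vector $Z$ consists of independent blocks, each satisfying the assumption with the same $\kappa$ and $\gamma$. These constants are then unchanged.
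\end{enumerate}
\end{proposition}

Case (b) covers complete, stratified and matched-pair randomization of units or clusters, and the two-stage designs of Hudgens and Halloran (2008). It also covers crossover designs and staggered rollouts with fixed cohort sizes, where a unit's draw selects its whole treatment path. Case (c) covers the switchback in which units independently start from a fair coin and keep their current treatment with probability $q\in(0,1)$. For that design $\alpha_0\le|q^2-(1-q)^2|/\{q^2+(1-q)^2\}<1$.

The next three assumptions are of the kind made by Han, Bojinov and Basse (2021). Our general theorem does not need them.

\begin{assumption}[Local exposures]\label{as:local}
The exposure mappings are properly specified, and $H_{i,t}$ depends only on the $W_{j,s}$ with $j\in\mathcal N_i$ and $t-p<s\le t$. Each unit belongs to at most $\delta$ of the sets $\mathcal N_i$, and each $\mathcal N_i$ has at most $\delta'$ elements.
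\end{assumption}

\begin{assumption}[Bounded outcomes and overlap]\label{as:bounded}
For fixed $M,\eta>0$, we have $|Y_v(w)|\le M$ and $\pi_v(k),\pi_v(k')\ge\eta$ for all $v$ and $w$.
\end{assumption}

\begin{assumption}[Nondegenerate variance]\label{as:var}
Along the sequence of experiments, $\liminf\Var(\sqrt{nT}\,\est)>0$.
\end{assumption}

\subsection{Two central limit theorems}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, under Assumption~\ref{as:gap},
\[
\sup_{x\in\mathbb R}\left|\P\left(\frac{\est-\atec}{\Var(\est)^{1/2}}\le x\right)-\Phi(x)\right|
\le C\left(\frac{b\sqrt{\log(er)}}{\sigma}\right)^{\gamma/(51\kappa\log\kappa)} .
\]
In particular, for fixed $\kappa$ and $\gamma$, the estimator is asymptotically normal whenever $b\sqrt{\log(er)}=o(\sigma)$.
\end{theorem}

Intuitively, the theorem asks that no single draw have an influence comparable to the standard deviation of the total. Neither $n$ nor $T$ appears, so one bound serves whether $n$, $T$ or both grow. Under the remaining assumptions the condition becomes explicit.

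\begin{theorem}\label{thm:panel}
Suppose that the draws are indexed by cells and that $W_{i,t}$ is a function of $Z_{i,t}$. Suppose Assumptions \ref{as:gap}--\ref{as:var} hold with fixed $\kappa$ and $\gamma$. If
\begin{equation}\label{eq:new}
\frac{p\,\delta\sqrt{\log(ep\delta')}}{\sqrt{nT}}\to0,
\end{equation}
then
\[
\frac{\sqrt{nT}\,(\est-\atec)}{\Var(\sqrt{nT}\,\est)^{1/2}}\xrightarrow{d}\mathcal N(0,1).
\]
\end{theorem}

With independent periods and $p=1$, this normalization is the one used by Han, Bojinov and Basse (2021). Condition \eqref{eq:new} also lets the carryover length $p$ grow. For fixed $p$, adding periods weakens the condition, whereas it strengthens the condition $s^5T^4=o(n^{1-\alpha})$.

The next result shows that at most the logarithmic factor could be removed.

\begin{proposition}[Sharpness]\label{prop:sharp}
Take any sequence of integers $(n,T,\delta)$ with $1\le\delta\le n/2$ and $\liminf\delta/\sqrt{nT}>0$. There are Bernoulli experiments that satisfy Assumptions \ref{as:gap}--\ref{as:var} with $p=1$ and $\delta'=2$, and for which the conclusion of Theorem~\ref{thm:panel} fails.
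\end{proposition}

Thus $\delta=o(\sqrt{nT})$ is the exact threshold when $p$ and $\delta'$ are bounded.

\begin{remark}
Neither the gap nor the locality in Assumption~\ref{as:gap} can be dropped. Let $T=1$ and $Z_i=2W_{i,1}-1$, and choose outcomes without interference so that $X_{i,1}=Z_i$ and $b=2$. If all $Z_i$ equal one fair coin, then (i) and (ii) hold for single-draw moves, but the sum is $\pm n$. If instead $\P(Z=z)$ is proportional to $1+\mathbf 1(\sum_iz_i>0)$, then single-draw moves of rate one satisfy (iii) with $\gamma=1/2$, by comparison with the uniform law. Yet $n^{-1/2}\sum_iZ_i$ has a limiting density with a jump.
\end{remark}

\subsection{Design and interference structure}

We illustrate Theorem~\ref{thm:main} under Assumption~\ref{as:var}. The first three examples also assume proper specification and Assumption~\ref{as:bounded}.

\begin{example}[Arbitrary population interference]
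For any temporally independent design, take the assignment vector of each period as one draw. If the carryover length is fixed, then $b=O(n)$ and $r=O(1)$. So $n=o(T)$ suffices, which is one branch of \eqref{eq:hbb}.
\end{example}

\begin{example}[Dependency graphs from independent draws]
Suppose the draws are independent and each cell shares draws with at most $d$ other cells. Then $b=O(d+1)$. After merging draws that are used by the same set of cells, $r\le2^d$. So $(d+1)^{3/2}=o(\sqrt{nT})$ always suffices. For such designs this contains the other branch of \eqref{eq:hbb}.
\end{example}

\begin{example}[Cohort designs]
Suppose a fixed list of $n$ treatment paths is permuted among the units, and $H_{i,t}$ depends on the paths of the units in $\mathcal N_i$, with carryover of any length. Then $b=O(\delta T)$ and $r\le\delta'$, so $\delta^2T\log(e\delta')=o(n)$ suffices. If persistent outcomes make $\sigma^2$ of order $nT^2$, then $\delta^2\log(e\delta')=o(n)$ suffices.
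\end{example}

\begin{example}[Decaying carryover]
Han, Bojinov and Basse (2021) point out that finite carryover windows exclude autoregressive outcomes. Let $Y_{i,0}=0$ and $Y_{i,t}=\lambda Y_{i,t-1}+g_{i,t}(W_{\mathcal N_i,t})$, with fixed $|\lambda|<1$ and $|g_{i,t}|\le M$. Let $H_{i,t}$ depend on $W_{\mathcal N_i,t}$, with exposure probabilities at least $\eta$. For a design as in Theorem~\ref{thm:panel}, a profile is
\[
\theta_{(i,t)}(j,s)=\frac{2M|\lambda|^{t-s}}{\eta(1-|\lambda|)}\,\mathbf 1(j\in\mathcal N_i,\ s\le t).
\]
Hence $b=O(\delta)$ and $r\le nT$, and $\delta\sqrt{\log(enT)}=o(\sqrt{nT})$ suffices. Interference that decays with network distance, uniformly over assignments, can be treated in the same way.
\end{example}

Table~\ref{tab:compare} collects the comparisons.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Design & Carryover & Han, Bojinov and Basse & This paper\\
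\midrule
Bernoulli & none & $\delta=o((nT)^{1/8})$ or $n=o(T)$ & \eqref{eq:new} or $n=o(T)$\\
Complete, in each period & none & $n=o(T)$ & \eqref{eq:new} or $n=o(T)$\\
Bernoulli & fixed & $s^5T^4=o(n^{1-\alpha})$ & \eqref{eq:new} or $n=o(T)$\\
Complete, in each period & fixed & not covered & \eqref{eq:new} or $n=o(T)$\\
Markov switchback & fixed & not covered & \eqref{eq:new}\\
Cohort & any & not covered & $\delta^2T\log(e\delta)=o(n)$\\
\bottomrule
\end{tabular}
\caption{Sufficient conditions for asymptotic normality on a network with $\delta'=\delta$.}
\label{tab:compare}
\end{table}

\subsection{Variance bounds and estimation}

The variance $\sigma^2$ is generally not identifiable, so we estimate an upper bound. Suppose $X_v$ is a function of $Z_{A_v}$ for a known set $A_v$, and use the profiles $\theta_v=w_v\mathbf 1_{A_v}$. Define
\[
\widehat V=\frac1\gamma\sum_ec_eU_e^2,\qquad U_e=\sum_{v:\,A_v\cap B_e\ne\emptyset}X_v .
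\]
This is an instance of the Neyman jackknife of Park and Wager (2026), who show that such estimators are conservative in expectation. It requires no joint exposure probabilities. Theorem~\ref{thm:main} lets us turn it into a confidence interval.

\begin{proposition}\label{prop:ci}
Suppose Assumption~\ref{as:gap} holds with fixed $\kappa$ and $\gamma$, and $br=o(\sigma)$. Then for every $\alpha\in(0,1)$,
\[
\liminf\,\P\left(|\est-\atec|\le z_{1-\alpha/2}\,\frac{\widehat V^{1/2}}{nT}\right)\ge1-\alpha .
\]
\end{proposition}

In the setting of Theorem~\ref{thm:panel}, with $p$ fixed and $\delta'=\delta$, this holds for $\delta=o((nT)^{1/4})$. That is more restrictive than \eqref{eq:new}, and the interval can be quite conservative.

\section{Conclusion}\label{sec:conclusion}

We have shown that asymptotic normality in panel experiments requires independence neither across units nor across periods. It is enough that the design can be rerandomized by small moves and that no draw has too much influence.

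Several questions remain open. First, we do not know whether the factor $\sqrt{\log(er)}$ is needed. Second, the exponent in Theorem~\ref{thm:main} is small, and the bound is not meant as a numerical guarantee. Third, we do not cover every design with a sparse dependency graph; when Assumption~\ref{as:gap} cannot be verified, the results cited in the introduction remain the appropriate tools. Finally, it would be useful to have a sharper variance estimator that is valid throughout the range \eqref{eq:new}.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aharonov, D., Arad, I., Landau, Z. and Vazirani, U. (2009). The detectability lemma and quantum gap amplification. \emph{Proc.\ 41st ACM STOC}.
\item Anshu, A., Arad, I. and Vidick, T. (2016). Simple proof of the detectability lemma and spectral gap amplification. \emph{Phys.\ Rev.\ B} 93, 205142.
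\item Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. \emph{Ann.\ Appl.\ Stat.} 11, 1912--1947.
\item Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann.\ Probab.} 1, 19--42.
\item Chen, Q., Li, B., Qin, Y. and Ma, J. (2026). COSTA: Covariance-optimized design and causal inference under network-temporal interference. arXiv:2609.02032.
\item Chen, Y. and Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{Proc.\ 63rd IEEE FOCS}.
\item Chin, A. (2018). Central limit theorems via Stein's method for randomized experiments under interference. arXiv:1804.03105.
\item Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. \emph{Z.\ Wahrsch.\ Verw.\ Gebiete} 57, 159--179.
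\item Dinh, T.-C., Ghosh, S., Tran, H.-S. and Tran, M.-H. (2021). Quantitative Marcinkiewicz's theorem and central limit theorems: applications to spin systems and point processes. arXiv:2107.08469.
\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann.\ Statist.} 9, 586--596.
\item F\'eray, V. (2018). Weighted dependency graphs. \emph{Electron.\ J.\ Probab.} 23, no.\ 93.
\item F\'eray, V., M\'eliot, P.-L. and Nikeghbali, A. (2016). \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}. Springer.
\item Gavinsky, D., Lovett, S., Saks, M. and Srinivasan, S. (2015). A tail bound for read-$k$ families of functions. \emph{Random Structures Algorithms} 47, 99--108.
\item Glaeser, G. (1963). Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann.\ Inst.\ Fourier} 13, 203--210.
\item Han, K. W., Bojinov, I. and Basse, G. (2021). Population interference in panel experiments. arXiv:2103.00553.
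\item He, Y. and Tchetgen Tchetgen, E. J. (2026). A general exposure-mapping-agnostic framework for causal inference under interference. arXiv:2607.04644.
\item Heyde, C. C. and Brown, B. M. (1970). On the departure from normality of a certain class of martingales. \emph{Ann.\ Math.\ Statist.} 41, 2161--2165.
\item Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. \emph{J.\ Amer.\ Statist.\ Assoc.} 103, 832--842.
\item Janisch, M. (2026). A truncated-moment Berry--Esseen bound for dependency graphs. arXiv:2611.36519.
\item Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. \emph{Ann.\ Probab.} 16, 305--312.
\item Kojevnikov, D., Marmer, V. and Song, K. (2021). Limit theorems for network dependent random variables. \emph{J.\ Econometrics} 222, 882--908.
\item Leung, M. P. (2022). Causal inference under approximate neighborhood interference. \emph{Econometrica} 90, 267--293.
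\item Li, S. and Wager, S. (2022). Random graph asymptotics for treatment effect estimation under network interference. \emph{Ann.\ Statist.} 50, 2334--2358.
\item Madiman, M. and Barron, A. (2007). Generalized entropy power inequalities and monotonicity properties of information. \emph{IEEE Trans.\ Inform.\ Theory} 53, 2317--2329.
\item Park, B. and Wager, S. (2026). Neyman jackknife: design-based variance estimation for causal inference under interference. arXiv:2604.24017.
\item S\"avje, F. (2024). Causal inference with misspecified exposure mappings: separating definitions and assumptions. \emph{Biometrika} 111, 1--15.
\item Wu, L. (2006). Poincar\'e and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. \emph{Ann.\ Probab.} 34, 1960--1989.
\end{list}}

\appendix
\numberwithin{equation}{section}

\section{Proofs}

Throughout, $C$ is an absolute constant that may change from line to line, $\|\cdot\|$ is the $L^2$ norm, and all random variables take finitely many values. A \emph{local sum with parameters $(b,r)$} of a random vector $x=(x_a)$ is a finite sum $S=\sum_vX_v$ with the following properties. Each $X_v$ is a function of $x_{A_v}$, where $|A_v|\le r$, and takes values in an interval of length $w_v>0$. Moreover $\sum_{v:\,a\in A_v}w_v\le b$ for every $a$. The index $v$ need not be a cell.

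We first treat local sums of independent variables. We then run the Gibbs sampler of Assumption~\ref{as:gap} for a few parallel steps. Conditionally on the starting point and the moves used, this turns a local sum of $Z$ into a local sum of independent variables. The spectral gap makes the conditioning negligible.

\subsection{Technical tools}

The first inequality below is the theorem of Heyde and Brown (1970) for fourth moments. The second is the martingale Rosenthal inequality (Burkholder, 1973).

\begin{lemma}\label{lem:mart}
Let $\xi_1,\dots,\xi_m$ be martingale differences for a filtration $(\F_j)$. Put $S=\sum_j\xi_j$, $\sigma^2=\E S^2>0$ and $\Lambda=\sum_j\E[\xi_j^2\mid\F_{j-1}]$. Then
\[
\sup_y|\P(S\le\sigma y)-\Phi(y)|\le C\left(\frac{\sum_j\E\xi_j^4+\Var\Lambda}{\sigma^4}\right)^{1/5},
\qquad \E S^4\le C\Big(\E\Lambda^2+\sum_j\E\xi_j^4\Big).
\]
\end{lemma}

For independent $x_a$, we use the orthogonal Hoeffding decomposition $f=\sum_Af_A$, for which $\E[f\mid x_B]=\sum_{A\subseteq B}f_A$ (Efron and Stein, 1981). Given centered functions $\psi_a$ of $x_a$, we write
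\begin{equation}\label{eq:ell}
\ell=\sum_a\psi_a,\qquad\ell_v=\sum_{a\in A_v}\psi_a,\qquad\ell_{uv}=\sum_{a\in A_u\cap A_v}\psi_a .
\end{equation}
Parts (a) and (b) of the next lemma are the known variance drop inequalities; see Madiman and Barron (2007).

\begin{lemma}\label{lem:drop}
Let $\sum_vX_v$ be a local sum of independent variables with $b=1$, and let $\bar X_v=X_v-\E X_v$.
\begin{enumerate}
\item[(a)] For every $f$, $\sum_vw_v\Var\E[f\mid x_{A_v}]\le\Var f$.
\item[(b)] If each $F_v$ is a function of $x_{A_v}$, then $\Var\sum_vF_v\le\sum_v\Var(F_v)/w_v$.
\item[(c)] For every $u$ and every centered $F$,
\[
\sum_vw_v\|\ell_{uv}\|^2\le\|\ell_u\|^2,\qquad\sum_v\big|\E[F\bar X_v\ell_{uv}]\big|\le\|F\|\,\|\ell_u\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The left side of (a) is $\sum_{A\ne\emptyset}\|f_A\|^2\sum_{v:\,A\subseteq A_v}w_v$, and each inner sum is at most one. For (b), let $f=\sum_vF_v$. Then $\Var f=\sum_v\Cov(F_v,\E[f\mid x_{A_v}])$, and we apply Cauchy--Schwarz and (a).

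The first claim of (c) is (a) for $f=\ell_u$. For the second, $\bar X_v\ell_{uv}$ is a function of $x_{A_v}$ and $|\bar X_v|\le w_v$. So the $v$th term is at most $w_v\|\E[F\mid x_{A_v}]\|\,\|\ell_{uv}\|$. Now use Cauchy--Schwarz, (a) and the first claim.
\end{proof}

\subsection{Local sums of independent variables}

The next lemma bounds how much a single variable can reveal about $S^2$. Its proof adapts the principle behind Glaeser's (1963) inequality: a nonnegative function with a bounded second derivative cannot be both small and steep. We apply this principle to a variance along a path of product measures.

\begin{lemma}\label{lem:key}
Let $S$ be a centered local sum of independent variables with $b=1$. Then
\[
\sum_a\Var\E[S^2\mid x_a]\le2200\Var S .
\]
\end{lemma}

\begin{proof}
We may center each $X_v$, so that $|X_v|\le w_v$. Put $g=\Var S$ and
\[
R_a=\sum_{v:\,a\in A_v}X_v,\qquad\zeta_a=\E[R_a^2\mid x_a]-\E R_a^2,\qquad P=\sum_a\|\zeta_a\|^2 .
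\]
Since $|R_a|\le1$, we have $|\zeta_a|\le1$.

\emph{Step 1: reduction to a bound on $P$.} Let $\mathcal V$ be any set of indices and $S_{\mathcal V}=\sum_{v\in\mathcal V}X_v$. By independence, $\E[X_uX_v\ell]=\E[X_uX_v(\ell_u+\ell_v-\ell_{uv})]$. Hence
\begin{equation}\label{eq:first}
\E[S_{\mathcal V}^2\ell]=2\E\Big[S_{\mathcal V}\sum_{v\in\mathcal V}X_v\ell_v\Big]-\sum_{u,v\in\mathcal V}\E[X_uX_v\ell_{uv}].
\end{equation}
Lemma~\ref{lem:drop}(b) and (a) give $\Var\sum_{v\in\mathcal V}X_v\ell_v\le\sum_vw_v\|\ell_v\|^2\le\|\ell\|^2$. So the first term on the right is at most $2\|S_{\mathcal V}\|\,\|\ell\|$. When $\mathcal V$ contains all indices, the double sum equals
\begin{equation}\label{eq:double}
\sum_{u,v}\E[X_uX_v\ell_{uv}]=\sum_a\E[R_a^2\psi_a]=\sum_a\E[\zeta_a\psi_a].
\end{equation}
Take $\psi_a=\E[S^2\mid x_a]-g$. Then $\E[S^2\ell]=\|\ell\|^2$ is the quantity to be bounded, and we obtain $\|\ell\|\le2\sqrt g+\sqrt P$. As $(2+\sqrt{2000})^2<2200$, it suffices to prove $P\le Kg$ with $K=2000$. Suppose instead that $P>Kg$.

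\emph{Step 2: removing heavy terms.} Let $p_v=\sum_{a\in A_v}\|\zeta_a\|^2$, so that $\sum_vw_vp_v\le P$. From now on let $\mathcal V=\{v:p_v\le K\}$. Then
\begin{equation}\label{eq:heavy}
\sum_{v\notin\mathcal V}w_v\le\frac PK,\qquad\sum_{v\notin\mathcal V}w_v\sqrt{p_v}\le\frac P{\sqrt K}.
\end{equation}
For $0\le s\le1/2$, consider the product measure with density $\prod_a(1+s\zeta_a)$. Let $G(s)$ be the variance of $S_{\mathcal V}$ under it. This is a polynomial in $s$ that is nonnegative on $[0,1/2]$.

By Lemma~\ref{lem:drop}(b) and \eqref{eq:heavy}, $\Var(S-S_{\mathcal V})\le P/K$. Together with $g<P/K$, this gives
\begin{equation}\label{eq:G0}
G(0)\le4P/K .
\end{equation}
Next, $G'(0)=\E[S_{\mathcal V}^2\ell]$ with $\psi_a=\zeta_a$. For this choice $\|\ell\|^2=P$, and the full sum \eqref{eq:double} equals $P$. By Lemma~\ref{lem:drop}(c) with $F=X_u$, the pairs with an index outside $\mathcal V$ contribute at most $2\sum_{u\notin\mathcal V}w_u\sqrt{p_u}$ in absolute value. So \eqref{eq:first}, \eqref{eq:heavy} and \eqref{eq:G0} give
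\begin{equation}\label{eq:G1}
G'(0)\le\frac{4P}{\sqrt K}-P+\frac{2P}{\sqrt K}\le-\frac P2 .
\end{equation}

\emph{Step 3: the second derivative.} Fix $s\in[0,1/2]$. In this step, expectations, norms and Lemma~\ref{lem:drop} refer to the tilted measure, and $u,v$ range over $\mathcal V$. The quantities $\zeta_a$, $p_v$ and $P$ keep their earlier values. Put $\bar X_v=X_v-\E X_v$ and $\bar S=\sum_v\bar X_v$. We still have $|\bar X_v|\le w_v$.

Use \eqref{eq:ell} with $\psi_a=\zeta_a/(1+s\zeta_a)$, which is centered under the tilted measure. Because $1+s\zeta_a\ge1/2$, the numbers $q_v=\|\ell_v\|^2$ satisfy $q_v\le2p_v$. Therefore
\begin{equation}\label{eq:q}
\sum_vw_vq_v\le2P,\qquad\sum_vw_vq_v^2\le4KP .
\end{equation}
Let $Q(B)$ be the sum of $\psi_a\psi_{a'}$ over ordered pairs of distinct $a,a'\in B$, and let $Q_v=Q(A_v)$. Then $\|Q_v\|^2\le2q_v^2$. The first two derivatives of the density, divided by the density, are $\ell$ and $\sum_{a\ne a'}\psi_a\psi_{a'}$. A product $\psi_a\psi_{a'}$ with an index outside $A_u\cup A_v$ is orthogonal to $\bar X_u\bar X_v$. Hence
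\[
G''(s)=\sum_{u,v}\E[\bar X_u\bar X_v\,Q(A_u\cup A_v)]-2(\E[\bar S\ell])^2 .
\]
Splitting the pairs in $A_u\cup A_v$ gives
\begin{align*}
Q(A_u\cup A_v)&=Q_u+Q_v-Q(A_u\cap A_v)+2(\ell_u-\ell_{uv})(\ell_v-\ell_{uv})\\
&=Q_u+Q_v+2\ell_u\ell_v-2\ell_{uv}(\ell_u+\ell_v)+D_{uv},
\end{align*}
where $D_{uv}=\ell_{uv}^2+\sum_{a\in A_u\cap A_v}\psi_a^2$ is nonnegative with mean $2\|\ell_{uv}\|^2$. Put $F_v=\bar X_v\ell_v$. Then $\|F_v\|\le w_v\sqrt{q_v}$ and $\E[\bar S\ell]=\sum_v\E F_v$. We obtain
\begin{equation}\label{eq:four}
G''(s)=2\E\Big[\bar S\sum_v\bar X_vQ_v\Big]+2\Var\sum_vF_v-4\sum_{u,v}\E[F_u\bar X_v\ell_{uv}]+\sum_{u,v}\E[\bar X_u\bar X_vD_{uv}].
\end{equation}

We bound the four terms using \eqref{eq:q}, writing $G=G(s)$. By Lemma~\ref{lem:drop}(b), the first is at most $2\sqrt G\,(2\sum_vw_vq_v^2)^{1/2}\le6\sqrt{KPG}$, and the second is at most $2\sum_vw_vq_v\le4P$. By Lemma~\ref{lem:drop}(c), the fourth is at most $2\sum_{u,v}w_uw_v\|\ell_{uv}\|^2\le2\sum_uw_uq_u\le4P$.

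In the third term, split $F_u$ into $F_u-\E F_u$ and $\E F_u$. Lemma~\ref{lem:drop}(c) gives
\[
\sum_{u,v}\big|\E[(F_u-\E F_u)\bar X_v\ell_{uv}]\big|\le\sum_uw_uq_u\le2P .
\]
Also $\sum_v\E[\bar X_v\ell_{uv}]=\E[\bar S\ell_u]$, which is at most $\|\E[\bar S\mid x_{A_u}]\|\sqrt{q_u}$ in absolute value. By Cauchy--Schwarz and Lemma~\ref{lem:drop}(a),
\[
\Big|\sum_u\E F_u\,\E[\bar S\ell_u]\Big|\le\sum_uw_uq_u\,\|\E[\bar S\mid x_{A_u}]\|\le2\sqrt{KPG}.
\]
So the third term is at most $8P+8\sqrt{KPG}$. Altogether,
\begin{equation}\label{eq:G2}
G''(s)\le16P+14\sqrt{KP\,G(s)} .
\end{equation}

\emph{Step 4: contradiction.} By \eqref{eq:G0} and \eqref{eq:G2}, $G''(s)\le44P$ whenever $G(s)\le G(0)$. Suppose $G'$ had a first zero $s_0\le1/100$. Then $G$ would decrease on $[0,s_0]$, and \eqref{eq:G1} would give $G'(s_0)\le-P/2+44P/100<0$, which is absurd. So $G$ decreases on $[0,1/100]$, and
\[
G(1/100)\le\frac{4P}{2000}-\frac P{200}+\frac{22P}{10^4}<0 .
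\]
This is impossible for a variance.
\end{proof}

We now reveal the variables in a random order, as in the coordinate-by-coordinate localization described by Chen and Eldan (2022).

\begin{lemma}\label{lem:product}
Let $S$ be a centered local sum of independent variables with parameters $(b,r)$ and variance $\sigma^2>0$. Put $\beta=b\sqrt{\log(er)}$. Then
\[
\sup_y|\P(S\le\sigma y)-\Phi(y)|\le C(\beta/\sigma)^{2/5},\qquad\E S^4\le C(\sigma^4+\beta^2\sigma^2).
\]
\end{lemma}

\begin{proof}
By scaling, let $b=1$. Let $a_1,\dots,a_m$ be a uniformly random ordering of the indices, independent of $x$. Let $\F_j$ be generated by $a_1,\dots,a_j$ and $x_{a_1},\dots,x_{a_j}$. Put
\[
S_j=\E[S\mid\F_j],\qquad\xi_j=S_j-S_{j-1},\qquad V_j=\Var(S\mid\F_j).
\]
Only terms with $a_j\in A_v$ contribute to $\xi_j$. Thus $|\xi_j|\le1$ and $\sum_j\E\xi_j^4\le\sigma^2$. Since $\E\Lambda=\sigma^2$, Lemma~\ref{lem:mart} reduces both claims to $\Var\Lambda\le C\sigma^2\log(er)$.

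We have $\E[\xi_j^2\mid\F_{j-1}]=V_{j-1}-\E[V_j\mid\F_{j-1}]$, with $V_0=\sigma^2$ and $V_m=0$. So $\Lambda-\sigma^2=\sum_j(V_j-\E[V_j\mid\F_{j-1}])$ is a sum of martingale differences, and
\[
\Var\Lambda=\sum_j\E\Var(V_j\mid\F_{j-1})\le\sum_j\E(V_j-V_{j-1})^2 .
\]

Condition on $\F_{j-1}$, and let $h=m-j+1$. Then $\bar S=S-S_{j-1}$ is a centered local sum of the $h$ unrevealed variables, with $b=1$ and variance $V_{j-1}$. Under this conditional law, put $\phi_a=\E[\bar S\mid x_a]$ and $\chi_a=\E[\bar S^2\mid x_a]-V_{j-1}$. The index $a_j$ is uniform among the unrevealed indices. On $\{a_j=a\}$ we have $V_j-V_{j-1}=\chi_a-\phi_a^2$.

Lemma~\ref{lem:key} gives $\sum_a\|\chi_a\|^2\le2200V_{j-1}$. Since $|\phi_a|\le1$, we also have $\sum_a\|\phi_a^2\|^2\le\sum_a\|\phi_a\|^2\le V_{j-1}$. Hence
\[
\E[(V_j-V_{j-1})^2\mid\F_{j-1}]\le CV_{j-1}/h .
\]
Finally, the Hoeffding component $S_A$ vanishes unless $1\le|A|\le r$. Therefore
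\[
\E V_{j-1}=\sum_A\|S_A\|^2\,\P(A\text{ meets }\{a_j,\dots,a_m\})\le\sigma^2\min\{1,rh/m\}.
\]
It follows that $\Var\Lambda\le C\sigma^2\sum_{h=1}^m\min\{1/h,r/m\}\le C\sigma^2(2+\log r)$.
\end{proof}

\subsection{Parallel rerandomization}

Under Assumption~\ref{as:gap}, let $E_ef=\E[f\mid Z_{-B_e}]$, an orthogonal projection on $L^2(\Omega)$. It is the transition operator of move $e$. By (i), this move reads and changes only draws in $\bar B_e$, so moves with disjoint sets $\bar B_e$ commute. The next lemma is a randomized relative of the detectability lemma (Aharonov et al., 2009; Anshu, Arad and Vidick, 2016). It allows a move to overlap arbitrarily many others, as is needed for permutations.

\begin{lemma}\label{lem:parallel}
Under Assumption~\ref{as:gap}, there is a random set $\omega$ of moves, independent of $Z$, whose sets $\bar B_e$ are pairwise disjoint and for which $\Pi_\omega=\prod_{e\in\omega}E_e$ satisfies
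\[
\E_\omega\|\Pi_\omega f\|^2\le\rho\|f\|^2\quad\text{for all centered }f,\qquad\text{where }\rho=\frac{8\kappa}{8\kappa+\gamma}.
\]
\end{lemma}

\begin{proof}
Write $e\sim e'$ if $e\ne e'$ and $\bar B_e\cap\bar B_{e'}\ne\emptyset$. Propose each move independently with probability $s_e=c_e/(4\kappa)$. By (i) and (ii), $s_e+\sum_{e'\sim e}s_{e'}\le1/4$. Let $\omega$ consist of the proposed moves $e$ for which no $e'\sim e$ is proposed. Put $I_e=\mathbf 1(e\in\omega)$ and $q_e=\E I_e$. Then $3s_e/4\le q_e\le s_e$.

We claim that
\begin{equation}\label{eq:cov}
\sum_{e'}|\Cov(I_e,I_{e'})|\le\tfrac43q_e .
\end{equation}
The term $e'=e$ is at most $q_e$. If $e'\sim e$, then $I_eI_{e'}=0$, so these terms sum to at most $q_e/4$. For any other $e'$, let $y_{ee'}\le1/4$ be the sum of $s_{e''}$ over the moves $e''$ with $e''\sim e$ and $e''\sim e'$. With the product taken over those same moves, $\E[I_eI_{e'}]=q_eq_{e'}/\prod(1-s_{e''})$. Thus $0\le\Cov(I_e,I_{e'})\le\frac43q_eq_{e'}y_{ee'}$. Moreover
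\[
\sum_{e'}q_{e'}y_{ee'}\le\sum_{e''\sim e}s_{e''}\sum_{e'\sim e''}s_{e'}\le\frac1{16},
\]
so these terms sum to at most $q_e/12$. This proves \eqref{eq:cov}.

Let $L_e=\mathrm{Id}-E_e$, $N=\sum_eI_eL_e$ and $\bar N=\sum_eq_eL_e$. By (iii), $\bar N\ge3\gamma/(16\kappa)$ as an operator on centered functions. Given a centered $f$, let $u$ be the centered solution of $\bar Nu=f$. By \eqref{eq:cov},
\begin{align*}
\E_\omega\|Nu\|^2&=\|f\|^2+\sum_{e,e'}\Cov(I_e,I_{e'})\langle L_eu,L_{e'}u\rangle\\
&\le\|f\|^2+\frac43\sum_eq_e\|L_eu\|^2=\|f\|^2+\frac43\langle u,f\rangle\le\Big(1+\frac{8\kappa}\gamma\Big)\|f\|^2 .
\end{align*}
The operator $\Pi_\omega$ is an orthogonal projection, and $\Pi_\omega N=0$. Hence $\|f\|^2=\E_\omega\langle f-\Pi_\omega f,Nu\rangle$. Cauchy--Schwarz gives
\[
\E_\omega\|f-\Pi_\omega f\|^2\ge\frac{\|f\|^2}{1+8\kappa/\gamma}=(1-\rho)\|f\|^2,
\]
and the lemma follows from Pythagoras' theorem.
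\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:results}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: reduction to a local sum.} For a cell $v$ and $l\in\mathbb Z$, let $A_{v,l}=\{a:\theta_v(a)>2^{-l}\}$ and $X_v^{(l)}=\E[X_v\mid Z_{A_{v,l}}]$. Then $X_v^{(l)}=\E X_v$ for all sufficiently negative $l$, and $X_v^{(l)}=X_v$ for all sufficiently large $l$. Definition~\ref{def:reach} gives $|X_v-X_v^{(l-1)}|\le2^{1-l}$. Conditioning on $Z_{A_{v,l}}$ then gives $|X_v^{(l)}-X_v^{(l-1)}|\le2^{1-l}$.

This difference is a function of $Z_{A_{v,l}}$ with values in an interval of length $2^{2-l}$. Also $\sum_{l:\,a\in A_{v,l}}2^{2-l}\le8\theta_v(a)$. By telescoping,
\[
S=\sigma^{-1}\sum_v(X_v-\E X_v)
\]
is a local sum of $Z$ with parameters $(8b/\sigma,r)$. It is the standardized estimator. Put $\beta=8b\sqrt{\log(er)}/\sigma$. We may assume $\beta<1$, since otherwise the theorem is trivial.

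\emph{Step 2: conditional independence.} Fix an integer $J\ge0$. Let $Z^0$ have the law of $Z$, and let $\omega_1,\dots,\omega_J$ be independent copies of $\omega$, independent of $Z^0$. Obtain $Z^j$ from $Z^{j-1}$ by performing the moves in $\omega_j$. Then $Z^J$ has the law of $Z$, so we may take $S=S(Z^J)$.

Let $\G$ be generated by $Z^0,\omega_1,\dots,\omega_J$, and put $\epsilon=\rho^{J/2}$. We have $\E[f(Z^J)\mid\G]=(\Pi_{\omega_1}\cdots\Pi_{\omega_J}f)(Z^0)$, and each $\Pi_{\omega_j}$ preserves means. Applying Lemma~\ref{lem:parallel} $J$ times gives
\begin{equation}\label{eq:forget}
\Var\E[f(Z^J)\mid\G]\le\epsilon^2\Var f(Z)\quad\text{for every }f .
\end{equation}

We implement the moves as follows. For each pair $(j,e)$, generate an independent random table. For every possible value of $z_{\bar B_e}$, the table holds a sample from the corresponding conditional law of $Z_{B_e}$. Move $e$ at step $j$ looks up its result in this table. Given $\G$, the tables are independent, and they determine $Z^J\in\Omega$.

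The sets $\bar B_e$ with $e\in\omega_j$ are disjoint. So each coordinate of $Z^j$ depends on at most $\kappa$ coordinates of $Z^{j-1}$ and at most one table. Each coordinate of $Z^{j-1}$, and each table of step $j$, affects at most $\kappa$ coordinates of $Z^j$. The index sets involved are determined by $\G$. Consequently, each table affects at most $\kappa^J$ coordinates of $Z^J$, and each coordinate of $Z^J$ depends on at most $\sum_{j<J}\kappa^j\le\kappa^J$ tables.

Given $\G$, the variable $S$ is therefore a local sum of independent tables, with parameters $(8b\kappa^J/\sigma,\,r\kappa^J)$. Since $\log(er\kappa^J)\le\kappa^J\log(er)$, the bounds of Lemma~\ref{lem:product} hold conditionally with $\beta_J=\kappa^{3J/2}\beta$.

\emph{Step 3: removing the conditioning.} We show that
\begin{equation}\label{eq:J}
\sup_x|\P(S\le x)-\Phi(x)|\le C(\epsilon+\beta_J^{2/5}).
\end{equation}
We may assume $\beta_J\le1$. Let $\mu=\E[S\mid\G]$, $\nu=\Var(S\mid\G)$ and $y=\E[S^2\mid\G]=\mu^2+\nu$. By \eqref{eq:forget},
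\[
\E\mu^2\le\epsilon^2,\qquad\E(y-1)^2\le\epsilon^2\,\E S^4 .
\]
The fourth moment bound of Lemma~\ref{lem:product}, which is trivial when $\nu=0$, gives
\[
\E[S^4\mid\G]\le8\mu^4+8C(\nu^2+\nu)\le C_1(y^2+y)
\]
for an absolute constant $C_1$. Taking expectations, $\E S^4\le C_1(2+\epsilon^2\E S^4)$. If $C_1\epsilon^2>1/2$, then \eqref{eq:J} is trivial. Otherwise $\E S^4\le4C_1$, and so $\E|\nu-1|\le\E|y-1|+\E\mu^2\le C\epsilon$.

On $\{\nu\ge1/2\}$, Lemma~\ref{lem:product} and a comparison of $\mathcal N(\mu,\nu)$ with $\mathcal N(0,1)$ give
\[
\sup_x|\P(S\le x\mid\G)-\Phi(x)|\le C\big(\beta_J^{2/5}+|\mu|+|\nu-1|\big).
\]
On $\{\nu<1/2\}$ the same bound holds, because the left side is at most $1\le2|\nu-1|$. Taking expectations proves \eqref{eq:J}.

\emph{Step 4: the choice of $J$.} Take $J=\lfloor\log(1/\beta)/(3\log\kappa)\rfloor$. Then $\beta_J^{2/5}\le\beta^{1/5}$. Since $1/\rho=1+\gamma/(8\kappa)\le17/16$, we have $\log(1/\rho)\ge2\gamma/(17\kappa)$. Thus
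\[
\epsilon\le\rho^{-1/2}\beta^{\log(1/\rho)/(6\log\kappa)}\le2\beta^{\gamma/(51\kappa\log\kappa)} .
\]
The last exponent is less than $1/5$, so \eqref{eq:J} gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:panel}]
The variable $X_{i,t}$ lies in $[-M/\eta,M/\eta]$. It depends only on the draws $Z_{j,s}$ with $j\in\mathcal N_i$ and $t-p<s\le t$. Hence $b\le2Mp\delta/\eta$ and $r\le p\delta'$. Also $\sigma^2=nT\Var(\sqrt{nT}\,\est)$, so $\liminf\sigma^2/(nT)>0$. Theorem~\ref{thm:main} now applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:designs}]
For (d), use the moves of all blocks together. The Efron--Stein inequality bounds $\Var f$ by the sum over blocks $B$ of $\E\Var(f\mid Z_{-B})$. Apply (iii) within each block, conditionally on the others. For (a), make each draw a block with one move of rate one.

For (b), part (d) reduces the claim to one stratum of size $m\ge2$. Take one move for each pair $e$ of indices, with $B_e=\bar B_e=e$ and $c_e=1/(m-1)$. Given the other draws, the two arrangements of the current values on $e$ are equally likely. So (i) and (ii) hold. Let $\mathsf T_e$ be the operator that exchanges these two draws. Then $\E\Var(f\mid Z_{-e})=\frac12\langle f,f-\mathsf T_ef\rangle$. On centered functions, the smallest eigenvalue of $\sum_e(\mathrm{Id}-\mathsf T_e)$ is $m$ (Diaconis and Shahshahani, 1981). Since $m/\{2(m-1)\}\ge1/2$, this gives (iii).

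For (c), take $B_e=\{a\}$, let $\bar B_e$ consist of $a$ and its neighbors, and put $c_e=1/(D+1)$. Then (i) and (ii) hold. Wu (2006) proves that $(1-\varrho)\Var f\le\sum_a\E\Var(f\mid Z_{-\{a\}})$, where $\varrho$ is the spectral radius of the matrix $(\alpha_{aa'})$ with zero diagonal. Since $\varrho\le\alpha_0$, this gives (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Use the Bernoulli$(1/2)$ design, with $k=1$ and $k'=0$. For $i>\delta$, let $\mathcal N_i=\{i\}$, $H_{i,t}=W_{i,t}$ and $Y_{i,t}\equiv1/2$. For $i\le\delta$, let $\mathcal N_i=\{1,i\}$, $H_{i,t}=W_{1,t}$ and $Y_{i,t}\equiv\mathbf 1(t=1)/2$. Then
\[
\sum_vX_v=\delta\varepsilon_0+\varepsilon_1+\dots+\varepsilon_m,\qquad m=(n-\delta)T,
\]
where the $\varepsilon_j$ are independent fair signs. We have $\sigma^2=\delta^2+m\ge nT/2$, and all four assumptions hold.

The characteristic function of the standardized sum vanishes at $\pi\sigma/(2\delta)$, and these points are bounded along the sequence. Convergence to $\mathcal N(0,1)$ would force locally uniform convergence of the characteristic functions to a continuous function without zeros. This is a contradiction.
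\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ci}]
Let $R=(\sum_ec_eU_e^2)^{1/2}$. The variable $\sum_vX_v-U_e$ is a function of $Z_{-B_e}$. So (iii) gives
\[
\gamma\sigma^2\le\sum_ec_e\,\E\Var(U_e\mid Z_{-B_e})\le\E R^2 .
\]

We next bound $\Var R$. Let $m_{ee'}$ be the sum of $w_v$ over the cells for which $A_v$ meets both $B_e$ and $B_{e'}$. By (i) and (ii), $\sum_ec_em_{ee'}\le\kappa br$ for every $e'$. Put $y_e=U_e(Z)/R(Z)$, with $y_e=0$ if $R(Z)=0$. Then $\sum_ec_ey_e^2\le1$.

Let $Z'$ result from applying move $e'$ to $Z$. We have $R(Z')\ge\sum_ec_ey_eU_e(Z')$ and $|U_e(Z)-U_e(Z')|\le m_{ee'}$. Hence
\[
\{R(Z)-R(Z')\}_+^2\le\Big(\sum_ec_e|y_e|m_{ee'}\Big)^2\le\kappa br\sum_ec_ey_e^2m_{ee'} .
\]
Since $(Z,Z')$ is exchangeable, the left side has mean $\E\Var(R\mid Z_{-B_{e'}})$. Multiplying by $c_{e'}$, summing over $e'$ and using (iii), we get $\gamma\Var R\le(\kappa br)^2=o(\sigma^2)$.

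Therefore $(\E R)^2\ge\{\gamma-o(1)\}\sigma^2$. By Chebyshev's inequality, $\P(\widehat V^{1/2}\ge(1-\epsilon)\sigma)\to1$ for every $\epsilon\in(0,1)$. As $\sqrt{\log(er)}\le r$, Theorem~\ref{thm:main} shows that the lower limit of the coverage is at least $2\Phi((1-\epsilon)z_{1-\alpha/2})-1$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\end{document}
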